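# Facets of the Cut Polytope Enforced by Triangle Inequalities in Single-Row Facility Layout

Claude

*Autonomous unpublished manuscript*

**Abstract**

The single-row facility layout problem (SRFLP) is to order $n$ facilities along a line so that a weighted sum of their distances is minimized. Anjos and Vannelli showed that when all triangle inequalities are added to its standard semidefinite relaxation, $90\binom n4$ pentagonal and $192\binom n4$ hexagonal facets of the cut polytope are automatically enforced. We determine exactly which members of these two classes are enforced. There are $n^7/4+O(n^6)$ pentagonal and $n^9/12+O(n^8)$ hexagonal ones. We then characterize the enforced odd clique inequalities among those that involve at least ten facilities. It follows that the relaxation enforces exponentially many facets of the cut polytope, including $(1/16+o(1))\,n^62^n$ odd clique inequalities.

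**Key words:** Single-Row Facility Layout, Semidefinite Optimization, Cut Polytope, Hypermetric Inequalities.

## 1 Introduction

An instance of the single-row facility layout problem (SRFLP) specifies the lengths of $n$ facilities and a weight for each pair of them. The facilities must be placed side by side so that the weighted sum of the distances between their centers is as small as possible. The problem goes back to Simmons [13]; see [1] for a polyhedral study.

Semidefinite programming (SDP) was applied to the SRFLP by Anjos, Kennings and Vannelli [2]. Their matrix variable is indexed by the $N=\binom n2$ pairs of facilities. The constraints are those of the basic SDP relaxation of the cut polytope on $N$ points, together with one transitivity equation for every three facilities. Anjos and Vannelli [3, 4] added the triangle inequalities, and used the resulting relaxation $\mathcal X_n^\triangle$ to solve instances with thirty facilities. They also proved that $90\binom n4$ pentagonal and $192\binom n4$ hexagonal inequalities hold on $\mathcal X_n^\triangle$ [3, Theorems 3 and 4]. Each of these inequalities involves only four facilities.

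The same constraints have since been studied for general quadratic ordering problems. Buchheim, Wiegele and Zheng [7] showed that the transitivity equations induce a face of the unconstrained polytope. Hungerländer and Rendl [10] investigated stronger SDP relaxations, and Mallach [11] analyzed the equations and the facet-defining odd-cycle inequalities. Gaar, Puges and Wiegele [9] identified redundancies among the constraints on three objects and gave a new inequality on four. The relaxation $\mathcal X_n^\triangle$ itself remains in computational use [6]. We know of no later result that enlarges the two families of [3] or determines which other members of these classes are enforced.

In this paper we settle the question for both classes. The signs in an inequality orient the pairs occurring in it, and so define an oriented graph on the facilities. Call a cycle of this graph *short* if it has at most two arcs in each direction. We prove the following.

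- A pentagonal inequality is enforced if and only if its graph has a short cycle (Theorem 1).
- A hexagonal inequality is enforced if and only if its graph satisfies an explicit condition on short cycles (Theorem 2).
- An odd clique inequality involving at least ten facilities is enforced if and only if its graph is a *book* (Theorem 3). A book consists of directed paths of length two from a facility $u$ to a facility $v$, together with either one arbitrary arc, or the arc $uv$ and two arbitrary arcs.

The numbers of enforced inequalities in the three classes have orders $n^7$, $n^9$ and $n^62^n$, compared with the order $n^4$ obtained in [3].

Section 2 recalls the relaxation and fixes notation. Section 3 develops tools for proving that an inequality is, or is not, enforced. We apply them to the pentagonal and hexagonal inequalities in Section 4, and to clique inequalities of arbitrary size in Section 5.

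## 2 The Quadratic Formulation of the SRFLP and the Relaxation $\mathcal X_n^\triangle$

An *arc* is an ordered pair $ij$ of distinct facilities. For an ordering $\pi$ of the facilities, put $R_{ij}=1$ if $i$ precedes $j$, and $R_{ij}=-1$ otherwise. In the first case the arc is *forward*. (The opposite convention of [3] gives the same products.) With $\rho_\pi=(R_{ij})_{i<j}$, the cost of $\pi$ is an affine function of $\rho_\pi\rho_\pi^T$ [2].

We identify the arc $ij$ with the variable $R_{ij}$, so that $ji=-ij$. A *form* is an integer combination $y=\sum_{i<j}y_{ij}R_{ij}$, and we set $y_{ji}=-y_{ij}$. Its *support* is the oriented graph of the arcs with positive coefficient. An oriented graph, or a set of arcs, is identified with the sum of its arcs. Its vertices are the facilities incident with these arcs.

We write $y(\pi)$ for the value of $y$ at $\pi$, and $\max y$ for its largest value. Reversing $\pi$ negates $y(\pi)$. If $i$ immediately precedes $j$, exchanging them lowers $y(\pi)$ by $2y_{ij}$. Hence $\max y\ge0$, with equality only for $y=0$. We use the standard fact that the linear extensions of a partial order are connected by exchanges of neighbours.

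For a set $S$ of facilities, let $y[S]$ be the part of $y$ within $S$. Let $y/S$ be obtained by deleting this part and identifying $S$ to one facility, so that parallel arcs add and opposite arcs cancel. If $S$ is consecutive in $\pi$, then $y(\pi)$ is the sum of a value of $y[S]$ and a value of $y/S$, and these can be chosen independently. In particular,
$$\max y\ \ge\ \max y[S]+\max (y/S).\tag{1}$$

Given a symmetric $N\times N$ matrix $X$, write $\langle y,y'\rangle=y^TXy'$. For any three arcs define
$$T(a,a',a'')=1+\langle a,a'\rangle+\langle a,a''\rangle+\langle a',a''\rangle .$$
At $X=\rho_\pi\rho_\pi^T$, this equals $4$ if the three arcs have the same value, and $0$ otherwise. The relaxation is
$$\mathcal X_n^\triangle=\left\{X\succeq0:\ \begin{array}{l}\operatorname{diag}(X)=\mathbf 1,\quad T(ij,jk,ki)=0\ \text{ for distinct } i,j,k,\\ T(a,a',a'')\ge0\ \text{ for all arcs } a,a',a''\end{array}\right\}.$$
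This is the set considered in [3]. Triples that repeat a pair give only $|X_{p,q}|\le1$, and the triangle inequalities on three facilities are redundant by [3, Theorem 2].

If the coefficients of a form $b$ have odd sum, then
$$\langle b,b\rangle\ge1\tag{2}$$
is valid for the cut polytope. We say that $b$ is *enforced* if (2) holds for all $X\in\mathcal X_n^\triangle$. A *root* of $b$ is an ordering with $b(\pi)=\pm1$.

The *clique inequalities* are those with $b=D$, where $D$ is an oriented graph with an odd number $|D|\ge3$ of arcs. They are *pentagonal* when $|D|=5$. The *hexagonal inequalities* have $b=D+h$, where $|D|=6$ and $h\in D$. All of these define facets of the cut polytope [5, 8], and two of them coincide exactly when their forms agree up to sign.

Cycles and bridges refer to the underlying undirected graph, unless a cycle is called directed. The two *sides* of a cycle are the sets of its arcs pointing in each of the two directions around it. A cycle is *short* if both sides have at most two arcs. Thus a short cycle is a 4-cycle with two arcs on each side, or a transitive triangle. The arc that is alone on its side of a transitive triangle is its *shortcut*.

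A *diamond* consists of two triangles sharing one arc, the *chord*. Every diamond contains a short cycle, because if both triangles are directed, then the remaining 4-cycle is short.

## 3 Conditions for an Inequality to Be Enforced

### 3.1 A Sufficient Condition

The proofs in [3] substitute transitivity equations and regroup the terms into triangle inequalities. The next lemma puts this idea in a form that can be iterated.

**Lemma 1** *Let $X\in\mathcal X_n^\triangle$, let $a,a'$ be two arcs of an oriented graph, and put $\sigma=a+a'$ and $\mu=1+\langle a,a'\rangle$.*

1. *We have $\langle\sigma,a\rangle=\mu$, and $\langle\sigma,g\rangle\ge-\mu$ for every arc $g$.*
2. *If a short cycle meets $\{a,a'\}$ precisely in one of its sides, and $S$ is its other side, then $\langle\sigma,S\rangle\ge(2-|S|)\mu$.*
3. *If $\langle\sigma,y\rangle\ge-\mu$, then $\langle y+\sigma,y+\sigma\rangle\ge\langle y,y\rangle$.*

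**Proof:** Part 1 follows from $\langle a,a\rangle=1$ and $T(a,a',g)=\mu+\langle\sigma,g\rangle$. Part 3 follows from $\langle\sigma,\sigma\rangle=2\mu$.

Part 2 has three cases. If the sides are $\{a,a'\}$ and $\{g\}$, then $0=T(a,a',-g)=\mu-\langle\sigma,g\rangle$. If they are $\{a\}$ and $\{g,g'\}$, then
$$\langle\sigma,g+g'\rangle=T(g,g',a')-T(g,g',-a)\ge0,$$
since the last term vanishes.

Finally, let the sides be $\{a,a'\}$ and $\{g,g'\}$, with $g$ adjacent to $a$. Let $d$ be the diagonal for which $a,d,-g$ form a directed triangle. Then $d,g',-a'$ also form one. Expanding gives
$$\langle\sigma,g+g'\rangle=T(a,d,g')+T(g,-d,a')-T(a,d,-g)-T(d,g',-a'),$$
and the last two terms vanish. ∎

### 3.2 Necessary Conditions

To construct points that violate (2), we give one ordering a small negative weight.

**Lemma 2** *Suppose that $|b(\pi)|>1$ and that $\rho_\pi$ is a linear combination of the vectors $\rho_r$ of the roots $r$ of $b$. If on any three pairs of facilities some root agrees with $\pi$, then $b$ is not enforced.*

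**Proof:** Let $\mathcal R$ be the set of roots, and write $\rho_\pi=\sum_{r\in\mathcal R}\lambda_r\rho_r$. For $0<\varepsilon<\min(1,\|\lambda\|^{-2})$, put
$$X=\frac{1}{|\mathcal R|-\varepsilon}\Big(\sum_{r\in\mathcal R}\rho_r\rho_r^T-\varepsilon\rho_\pi\rho_\pi^T\Big).$$
This affine combination satisfies all the equations defining $\mathcal X_n^\triangle$. If some $T$ equals $4$ at $\pi$, then it equals $4$ at a root, so the triangle inequalities hold. For every vector $q$ we have $(q^T\rho_\pi)^2\le\|\lambda\|^2\sum_r(q^T\rho_r)^2$, so $X\succeq0$. However,
$$\langle b,b\rangle=\frac{|\mathcal R|-\varepsilon b(\pi)^2}{|\mathcal R|-\varepsilon}<1.\qquad∎$$

A *move* of $\pi$ is a set of pairs such that reversing exactly these pairs gives another ordering. The use of disjoint moves below is the familiar bound of certificate complexity by block sensitivity [12].

**Lemma 3** *Suppose that $b(\pi)=3$ and that $\pi$ has four pairwise disjoint moves leading to roots. Suppose also that two of them lead to the value $1$, and that the union of these two is a move. Then $b$ is not enforced.*

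**Proof:** Any three pairs miss one of the four moves. Let $\pi_1,\pi_2,\pi_{12}$ result from the two special moves and from their union. Then $\rho_\pi=\rho_{\pi_1}+\rho_{\pi_2}-\rho_{\pi_{12}}$, and so $b(\pi_{12})=-1$. Now apply Lemma 2. ∎

**Lemma 4** *Whether $b$ is enforced does not depend on the presence of facilities outside its support. If $b$ is enforced, then so is $b/\{u,v\}+b_{uv}\,g$, for any $u\ne v$ and any arc $g$ on the resulting facilities or on new ones.*

**Proof:** Define $\phi(uv)=g$ and $\phi(vu)=-g$, and let $\phi$ send every other arc to its image under the identification of $u$ and $v$. Given a feasible matrix $X'$ for the new set of facilities, define $X$ by $\langle a,a'\rangle=\phi(a)^TX'\phi(a')$.

The matrix $X$ is positive semidefinite, has unit diagonal and satisfies the triangle inequalities. The image of a directed triangle is either a directed triangle or a triple containing two opposite arcs, and $T$ vanishes in both cases. Hence $X$ is feasible, and (2) for $X$ gives the second assertion.

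Taking $v$ outside the support shows that an unused facility may be deleted. One may also be added, since the restriction of a feasible matrix to a subset of the facilities is feasible. ∎

An arc is *isolated* if it meets no other arc of the support. To *contract* an arc $uv$ means to apply Lemma 4 with $g$ a new isolated arc. To *cancel* an isolated arc of coefficient $1$ against an arc $h$ means to apply it with $g=-h$. Both operations take enforced forms to enforced forms.

**Lemma 5** *Let $g_1,\dots,g_5$ be isolated arcs. None of the following forms is enforced:*
$$\begin{array}{ll}
\text{(O1)}& g_1+g_2+g_3+g_4+g_5,\\
\text{(O2)}& 2g_1+2g_2+g_3+g_4+g_5,\\
\text{(O3)}& uv+vw+wu+g_1+g_2,\\
\text{(O4)}& uv+vw+2\,wu+2g_1+g_2,\\
\text{(O5)}& uv+2\,vw+2\,wu+g_1+g_2,\\
\text{(O6)}& uv+(vw+wu)+(vz+zu)+2g_1,\\
\text{(O7)}& uv+(vw+2\,wu)+(vz+zu)+g_1.
\end{array}$$

**Proof:** Place the ends of each $g_i$ consecutively. Make every $g_i$ forward, except for $g_1$ in (O1) and (O2). Place $u,v,w$ consecutively in (O3)–(O5), and $w,u,v,z$ consecutively in (O6) and (O7).

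In each case the value is $3$, and four pairs of neighbours are forward arcs with coefficient $1$ or $2$. Two disjoint ones among these have coefficient $1$. Lemma 3 applies to the four exchanges. ∎

## 4 The Pentagonal and Hexagonal Inequalities

### 4.1 Pentagonal Inequalities

**Theorem 1** *The pentagonal inequality of $D$ holds on $\mathcal X_n^\triangle$ if and only if $D$ contains a short cycle. For $n\ge4$, the number of enforced pentagonal inequalities is exactly*
$$12\binom n3\binom{N-3}2+(18N-156)\binom n4=\frac{n^7}4+O(n^6).$$

**Proof:** Let $\sigma$ be a side with two arcs of a short cycle, and let $y=D-\sigma$. Since $y$ has three arcs, $\langle y,y\rangle\ge1$ is a triangle inequality. Parts 1 and 2 of Lemma 1 give $\langle\sigma,y\rangle\ge(2-3)\mu$, so $D$ is enforced by part 3.

Suppose that $D$ has no short cycle. Then it is not a diamond, so it has at most one cycle. If it is a forest, contracting its arcs gives (O1). Otherwise its cycle has three arcs on one side, and contracting the other two arcs of $D$ gives (O3).

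It remains to count. Every set of five pairs carries $16$ inequalities.

- All $16$ are enforced for each of the $6\binom n4$ diamonds.
- Twelve are enforced for each of the $\binom n3\binom{N-3}2-12\binom n4$ sets with exactly one triangle.
- Six are enforced for each of the $3\binom n4(N-6)$ sets with a 4-cycle and no triangle.

Adding these numbers gives the formula. ∎

Theorem 3 of [3] covers $15$ of the $16$ inequalities on each diamond. For $n=30$ this gives about $2.5\times10^6$ inequalities, whereas the exact number is about $4.7\times10^9$.

### 4.2 Hexagonal Inequalities

Let $|D|=6$ and $h\in D$. We call an arc $e\ne h$ of $D$ a *partner* of $h$ if

- some short cycle of $D$ meets $\{h,e\}$ precisely in one of its sides, and
- $D-e$ contains a short cycle.

If $h$ is the shortcut of a transitive triangle, then every arc outside that triangle is a partner.

Several graphs below consist of three internally disjoint paths between two vertices $u$ and $v$. We describe each path by its coefficients in the direction from $u$ to $v$, listed in any order. Exchanging $u$ and $v$ reverses all signs. A path of length one is the *chord*, and the path $(1,-1)$ is called *mixed*.

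In the cycle formed by two of the paths, one side consists of the positive arcs of the first and the negative arcs of the second. Contracting an arc of a path of length at least two deletes its entry. If a single entry remains, it is added to the chord, or becomes the chord if there was none.

**Lemma 6** *Let $D$ consist of a diamond and a bridge. Take the chord positive, and denote the other two paths by $P$ and $Q$, with $h\notin Q$. If $D+h$ is enforced, then one of the following holds.*

*(a) The arc $h$ is the bridge, and neither $P$ nor $Q$ is $(-1,-1)$.*

*(b) The arc $h$ is the chord, and either one of $P,Q$ is $(1,1)$ or both are mixed.*

*(c) $P=(2,-1)$; or $P=(2,1)$ and $Q\ne(-1,-1)$; or $P=(-2,1)$ and $Q$ is mixed.*

*In each case $h$ has a partner.*

**Proof:** By contracting the bridge, we may assume that it is isolated.

*Suppose that $h$ is the bridge.* Assume that $Q=(-1,-1)$. If also $P=(-1,-1)$, we have (O6). Otherwise $P$ has an entry $1$, and contracting its other arc gives (O4). By symmetry, (a) holds. If both paths are $(1,1)$, the chord is a partner. Otherwise the positive arc of a mixed path is a partner.

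*Suppose that $h$ is the chord.* If one path is $(1,1)$, then $h$ is a shortcut. Otherwise both paths have an entry $-1$. Contracting the other arc of $P$ makes the chord $1$, so $Q\ne(-1,-1)$ by (O3). By symmetry both paths are mixed, and the negative arc of $P$ is a partner.

*Suppose that $h\in P$.* If $P=(\pm2,1)$, contracting $h$ makes the chord $2$, so $Q\ne(-1,-1)$ by (O4). If $P=(-2,\pm1)$, contracting its other arc makes the chord $-1$, so $Q\ne(1,1)$ by (O3).

To obtain (c), we must still exclude $P=(-2,-1)$. If $Q=(-1,-1)$, the form is (O7) up to sign and names. If $Q$ is mixed, contracting its negative arc gives (O5).

Finally, for $P=(2,-1)$ the arc $h$ is a shortcut. For $P=(2,1)$ the other arc of $P$ is a partner, and for $P=(-2,1)$ the chord is a partner. ∎

**Theorem 2** *The hexagonal inequality of $D+h$ holds on $\mathcal X_n^\triangle$ if and only if $h$ has a partner. The number of enforced hexagonal inequalities is $n^9/12+O(n^8)$.*

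**Proof:** Let $e$ be a partner, and put $\sigma=h+e$ and $y=D-e$. Then $y$ is enforced by Theorem 1. By Lemma 1, the arc $h$ contributes $\mu$ to $\langle\sigma,y\rangle$, and the other four arcs contribute at least $(2-4)\mu$. Hence $y+\sigma=D+h$ is enforced.

Conversely, let $D+h$ be enforced. We may assume that $h$ is not a shortcut. Apart from the graphs of Lemma 6, a graph with six edges falls under one of five cases.

**Case 1: $D$ has at most one cycle.** We show that this is impossible. If $D$ is a forest, contract all its arcs and cancel an arc of coefficient $1$ against the arc of coefficient $2$. This gives (O1).

Now let $D$ have one cycle. If a side contains three arcs other than $h$, contract the remaining three arcs of $D$ and cancel in the same way. This gives (O3).

Otherwise, we contract all arcs except two on the cycle. Their coefficients are then added if they lie on different sides, and subtracted if they lie on the same side. If $h$ is off the cycle, keep one arc from each side to obtain (O2). If $h$ is on the cycle, its side contains another arc, because $h$ is not a shortcut. Keeping these two arcs gives (O1).

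**Case 2: $D$ consists of two triangles $C\ni h$ and $C'$ with no common arc.** Let $e$ be another arc on the same side of $C$ as $h$. Contracting the third arc of $C$ gives a pentagonal form whose only cycle is $C'$. Thus $C'$ is transitive.

In $D+h$, contract an arc of $C'$ other than its shortcut, and then the resulting bridge. This replaces $C'$ by $2g_1+g_2$. By (O4), $C$ is not directed, and so $e$ is a partner.

**Case 3: $D$ consists of three paths $P\ni h$, $Q$, $Q'$ of length two.** Choose the signs so that $P=(2,\pm1)$. Lemma 6 applies after any one contraction.

Let $P=(2,1)$. If $Q$ or $Q'$ had an entry $-1$, contracting its other arc and reversing the signs would give the excluded path $(-2,-1)$. Hence $Q=Q'=(1,1)$, and the other arc of $P$ is a partner.

Let $P=(2,-1)$. Contracting $h$ and using (a) shows that neither $Q$ nor $Q'$ is $(1,1)$. Contracting the other arc of $P$ and using (b) then shows that both are mixed. The negative arc of $Q$ is a partner.

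**Case 4: $D$ consists of a positive chord, a path $P$ of length two and a path $Q$ of length three.** Lemma 6 applies after contracting an arc of $Q$. The 4-cycle of $D$ is short exactly when $Q$ has one negative entry. There are four subcases.

*The arc $h$ is the chord.* Since $h$ is not a shortcut, $P$ has a negative arc $e$. Contracting the other arc of $P$ gives a pentagonal form with chord $1$, so $Q=(1,1,-1)$ by Theorem 1. Contracting instead a positive arc of $Q$ and using (b) shows that $P$ is mixed. Thus $e$ is a partner.

*The arc $h$ lies in $P$.* Here $P\ne(2,-1)$. Keep two arcs of $Q$ with equal signs and contract the third. By (c), these two arcs are positive and $P=(2,1)$. If $Q=(1,1,1)$, contracting the chord and the resulting bridge gives (O3). Hence $Q=(1,1,-1)$, and the other arc of $P$ is a partner.

*The path $Q$ has the entry $-2$.* Contracting either of its other arcs and using (c) shows that $Q=(-2,1,1)$ and that $P$ is mixed. The positive arc of $P$ is a partner.

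*The path $Q$ has the entry $2$.* Contracting $h$ and using (a) shows that $P\ne(-1,-1)$ and $Q\ne(2,-1,-1)$. If $Q=(2,1,1)$, keep a positive arc of $P$, contract its other arc, and then contract the chord. This gives (O4). Hence $Q=(2,1,-1)$, and its arc with entry $1$ is a partner.

**Case 5: $D$ is a tournament on four vertices.** It has a vertex of out-degree at least two, and hence a transitive triangle $C$. If $h\notin C$, let $e$ be the shortcut of $C$. If $h\in C$, let $e$ be the other arc on the side of $h$. Since $D-e$ is a diamond, $e$ is a partner.

For the count, graphs with six edges and more than one cycle have at most six vertices, so they contribute $O(n^6)$. By Case 1, the other enforced forms are those in which $h$ is a shortcut. Up to sign, their number is
$$\tfrac12\,n(n-1)(n-2)\cdot8\binom{N-3}3+O(n^6)=\frac{n^9}{12}+O(n^8).\qquad∎$$

Case 5 accounts for the $192\binom n4$ inequalities of [3, Theorem 4].

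## 5 Clique Inequalities of Arbitrary Size

Throughout this section, $D$ is an oriented graph with an odd number of arcs. A *page from $u$ to $v$* is a directed path $uw+wv$, and it is *free* if $w$ has degree two in $D$. We call $D$ a *book* if, for some $u$ and $v$, it consists of pages from $u$ to $v$ together with either one further arc, or the arc $uv$ and two further arcs. The further arcs may meet the pages.

**Lemma 7** *Every book is enforced.*

**Proof:** The one or three arcs outside the pages give an enforced form. Add the pages one at a time, taking the new page as $\sigma$ in Lemma 1. Each earlier page forms a short 4-cycle with $\sigma$, and contributes at least $0$ to $\langle\sigma,y\rangle$. The arc $uv$ contributes at least $\mu$, and each further arc at least $-\mu$. Thus $\langle\sigma,y\rangle\ge-\mu$ at every step. ∎

The next three lemmata give the converse for large graphs.

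**Lemma 8** *If $D$ is enforced and has two free pages from $u$ to $v$, then $D$ is a book.*

**Proof:** Let $w_1,w_2$ be the middle vertices of these pages. Let $y$ be the rest of $D$, regarded as a form on the other vertices, and put $\eta=y_{uv}\in\{0,\pm1\}$. When $u$ precedes $v$, each of the two pages has value $2$ if its middle vertex lies between them, and $0$ otherwise. We first show that
$$y(\pi)\ge-1\quad\text{whenever $u$ precedes $v$ in $\pi$.}\tag{3}$$

Some ordering with $u$ immediately before $v$ has $y\ge\eta\ge-1$. If (3) fails, there is therefore an ordering with $u$ before $v$ and $y=-1$ in which exchanging two neighbours $p,q$, with $\{p,q\}\ne\{u,v\}$, gives $y=-3$. Insert $w_1,w_2$ in this order between $u$ and $v$, but not between $p$ and $q$. Then $D$ has value $3$.

The following four moves are disjoint and lead to the value $1$: put $w_1$ first, put $w_2$ first, put $w_2$ last, and exchange $p,q$. The union of the first and the last is a move. This contradicts Lemma 3 and proves (3).

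Let $H$ consist of the arcs of $D$ other than $uv$ that lie in no page from $u$ to $v$. By parity, it suffices to prove that $|H|\le2$ if $\eta=1$, and $|H|\le1$ otherwise.

**Case 1: $D$ contains a page $vz+zu$.** For $S=\{u,z,v\}$, the form $y[S]$ has value $\eta-2$ at the ordering $u,z,v$. Hence (3) gives $\eta=1$ and $y/S=0$. Every vertex $z'\notin S$ is therefore the middle of a free page between two vertices of $S$. In the orderings below, all unlisted vertices are placed first, where they contribute $0$.

If the page of $z'$ goes from $v$ to $u$, from $z$ to $u$, or from $v$ to $z$, then $z'$ can be inserted into $u,z,v$ so that $y=-3$. This contradicts (3).

If it goes from $z$ to $v$, take the ordering $u,w_1,v,z,z'$. If it goes from $u$ to $z$, take $z',z,u,w_1,v$. In both orderings $D$ has value $3$ and the four listed pairs of neighbours are forward arcs, contradicting Lemma 3.

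Thus all these pages go from $u$ to $v$, and $H=\{vz,zu\}$.

**Case 2: $D$ contains no page from $v$ to $u$.** Put $\bar y=y/\{u,v\}$. The coefficients on its support sum to $|H\setminus\{vu\}|$. They all equal $1$, except that arcs at the merged vertex may have coefficient $2$. By (3), $\max\bar y\le1+\eta$. If the support has no directed cycle, all its arcs can be made forward, and the required bound on $|H|$ follows.

Otherwise, take a shortest directed cycle of the support, with vertex set $S$ and coefficient sum $s$. It has no chord and has an arc of coefficient $1$. Making only this arc backward and using (1), we obtain
$$s-2+\max(\bar y/S)\le1+\eta .$$
If $s=3$, then $\max(\bar y/S)=\eta\in\{0,1\}$ by parity. If $s\ge4$, then $s=4$, $\eta=1$ and $\bar y/S=0$. The possible cycles are listed below, each with an ordering and two disjoint moves that lower the value by $2$.

| $\bar y[S]$ | Ordering | Value | Moves |
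|---|---|---|---|
| $pq+qr+rp$ | $p,q,r$ | $1$ | exchange $p,q$; exchange $q,r$ |
| $pq+qr+2\,rp$ | $p,q,r$ | $0$ | exchange $p,q$; exchange $q,r$ |
| $pq+qr+rt+tp$ | $p,q,t,r$ | $0$ | exchange $p,q$; put $q$ just after $r$ |

In each case the ordering extends, with $S$ consecutive, to one with $\bar y=1-\eta$. Replace the merged vertex by $u,w_1,v$ and put $w_2$ first. Then $D$ has value $3$. The two moves in the table, together with the exchanges of $u,w_1$ and of $w_1,v$, contradict Lemma 3. ∎

**Lemma 9** *If $D$ is enforced and has four pairwise nonadjacent vertices, then for some $u,v$ it has two free pages from $u$ to $v$.*

**Proof:** Let $Z$ be the set of these four vertices. Fix an ordering $\omega$ of the other vertices, and insert the members of $Z$ into its gaps, the two ends included. The value of $D$ is a constant plus $\sum_{z\in Z}\phi_z$, where $\phi_z$ is the value of the arcs at $z$.

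Each $\phi_z$ depends only on the gap containing $z$. It is not constant, and it changes by $0$ or $\pm2$ from one gap to the next. The least and greatest values $m(\omega)$ and $M(\omega)$ of $D$ over all insertions therefore differ by at least $8$.

Suppose that $m(\omega)\le-5$ and $M(\omega)\ge3$. Then we can choose a non-minimal value of each $\phi_z$ so that $D$ has value $3$. Put $z$ in a gap that has the chosen value and is next to a gap where $\phi_z$ is smaller by $2$. Call $z$ leftward or rightward according to the position of that second gap. Within each gap, put the leftward vertices before the rightward ones.

Moving $z$ in its direction, just past the nearest vertex outside $Z$, gives the value $1$. These four moves are disjoint, because no two members of $Z$ both cross each other. Two of the moves have the same direction. Their union is a move, namely the one that moves both vertices and reverses their relative order if they shared a gap. This contradicts Lemma 3.

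By reversal, we also cannot have $m(\omega)\le-3$ and $M(\omega)\ge5$. Since $M(\omega)-m(\omega)\ge8$, each $\omega$ satisfies exactly one of $m(\omega)\ge-1$ and $M(\omega)\le1$. Reversal interchanges these alternatives. Hence there are orderings with $m(\omega)\ge-1$ and $M(\omega')\le1$ that differ by an exchange of neighbours $u,v$, with $u$ first in $\omega$.

Let $\phi_z$ refer to $\omega$, and let $\psi_z$ be its restriction to the gaps other than the one between $u$ and $v$. This restriction is the same for $\omega'$. Therefore
$$2\ \ge\ M(\omega')-m(\omega)\ \ge\ -2+\sum_{z\in Z}\big(\max\psi_z-\min\phi_z\big).$$
The four summands are nonnegative and even, so at least two vanish.

If the summand of $z$ vanishes, then $\psi_z$ is constant, so $z$ is the middle of a free page between $u$ and $v$. A page from $v$ to $u$ would have $\psi_z=0$ and $\min\phi_z=-2$. The page therefore goes from $u$ to $v$. ∎

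**Lemma 10** *If $D$ is enforced and has at least ten vertices, then it has four pairwise nonadjacent vertices.*

**Proof:** If $D$ has no two disjoint arcs, it is a star and the conclusion holds. Otherwise, take two disjoint arcs with sets of ends $A$ and $B$, and put $y=(D/A)/B$. Choose the arcs so that $|y_{AB}|$ is smallest.

We have $|y_{AB}|\le4$. The other coefficients at $A$ or $B$ have absolute value at most $2$, and the remaining ones at most $1$. The values of $y$ are odd. Expanding $A$ and $B$ into consecutive pairs gives $D$ the value $y\pm1\pm1$.

We claim that there are facilities $i,j$ of $y$ such that $y>0$ whenever $i$ precedes $j$.

Suppose first that $y$ never takes the values $\pm1$. The orderings with $A$ before $B$ are connected by exchanges that change $y$ by at most $4$. So $y$ has constant sign on them, and the claim holds for $A,B$ in a suitable order.

Otherwise, expand an ordering with $y=1$ to an ordering $\pi$ in which both chosen arcs are forward. Then $D(\pi)=3$. Reversing either arc or both gives roots, whose vectors have $\rho_\pi$ in their span. By Lemma 2, there are three pairs on which no root agrees with $\pi$, and two of them must be $A$ and $B$. The third gives facilities $i,j$ of $y$ such that $y\notin\{-1,-3\}$ whenever $i$ precedes $j$.

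As before, $y$ has constant sign on the orderings with $i$ before $j$ and a prescribed order of $A,B$. If only one sign occurs, the claim holds for $i,j$. If both occur, reversal shows that the order of $A,B$ alone determines the sign. This proves the claim.

Put $k=y_{ij}$. Keeping $i,j$ consecutive shows that $\max(y/\{i,j\})\le k-1$. Let $U$ consist of the vertices outside $A\cup B$ other than $i,j$. By (1),
$$\max D[U]\le k-1 .$$

If $k=1$, then $U$ contains no arc and $|U|\ge4$.

If $k\ge3$, then $\{i,j\}=\{A,B\}$ and $|U|\ge6$. By the minimal choice of $A$ and $B$, two disjoint arcs in $U$ would give $\max D[U]\ge2+k$. Hence the arcs in $U$ form a star or a triangle. Deleting two vertices leaves four that are pairwise nonadjacent.

If $k=2$, then one of $i,j$ is $A$ or $B$, and $|U|\ge5$. Again $U$ has no two disjoint arcs, so we are done unless its arcs form a triangle. Such a triangle must be directed, say $pq+qr+rp$. By (1), identifying its vertices in $y/\{i,j\}$ leaves the zero form.

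Place $p,q,r$ consecutively and $i$ immediately before $j$. Make the arc in $A$ forward and the arc in $B$ backward. Then $D$ has value $3$. The exchanges of $p,q$, of $q,r$, of the two members of $A$, and of the blocks $i,j$ contradict Lemma 3. ∎

**Theorem 3** *Let $D$ be an oriented graph with an odd number of arcs and no isolated vertices. Suppose that $D$ has at least ten vertices, or that it has four pairwise nonadjacent vertices. Then its clique inequality holds on $\mathcal X_n^\triangle$ if and only if $D$ is a book.*

*The total number of clique inequalities that hold on $\mathcal X_n^\triangle$ is $(1/16+o(1))\,n^62^n$.*

**Proof:** The first assertion follows from Lemmata 7–10.

There are $O(n^9)$ oriented graphs involving at most nine facilities, and $O(n^42^n)$ books with one further arc. Every other book is specified by $u$, $v$, a set of $t$ pages and two further arcs. The number of such specifications is
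$$n(n-1)\sum_{t=0}^{n-2}\binom{n-2}t\,4\binom{N-1-2t}2=\Big(\frac18+o(1)\Big)n^62^n .$$

For $t\ge3$, the vertex $u$ is the only one of out-degree at least four, and $v$ is the only one of in-degree at least four. The graph then determines its specification, unless the two further arcs form a page from $u$ to $v$. These exceptions and the cases $t\le2$ number $O(n^32^n)$. Finally, $D$ and $-D$ give the same inequality, so we divide by two. ∎

Some hypothesis on $D$ is needed in Theorem 3. An alternately oriented 4-cycle together with an isolated arc is enforced by Theorem 1, but it is not a book. Up to relabelling, Theorems 1 and 3 leave only finitely many clique inequalities beyond the triangle inequalities unclassified. Each has at least seven arcs and at most nine vertices.

Lemma 1 does not use $X\succeq0$, whereas the violating points of Lemma 2 satisfy it. Theorems 1–3 therefore hold without change for the linear relaxation obtained by removing the semidefinite constraint from $\mathcal X_n^\triangle$.
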